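# CRITICAL-PATH DIAGRAMS: THE NUMBER OF DUMMY ACTIVITIES

Claude

*Autonomous unpublished manuscript*

*An arrow diagram expresses the order relations of a project with the help of dummy activities. We determine asymptotically how many dummies a project of $n$ activities can require. With logarithms to base 2, the worst case is $(1+o(1))\,n^2/(8\log n)$, and a diagram meeting this bound can be drawn in polynomial time. For almost all partial orders on $n$ labeled activities the minimum is $n^2/(8\log n-12\log\log n+O(1))$. We also find the trade-off between dummies and events, once the number of events allowed is a large multiple of $n$, and the dependence of the worst case on the fraction of comparable pairs. For an individual project, the minimum is NP-hard to approximate within $n^{1/2-\varepsilon}$.*

IN HIS account of the Critical-Path Method, Kelley [7] represents activities by arrows and adds fictitious arrows, or dummies, to obtain the correct precedences. He notes that a mechanical conversion of a partial order may produce quadratically many dummies, and that many of these can be dispensed with. The present paper asks how many remain when the diagram is drawn as well as possible, and how the answer depends on the number of events allowed.

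Earlier work on arrow diagrams treats one project at a time. Krishnamoorthy and Deo [10] proved that minimizing the number of dummies is NP-hard (see also reference 18). The number of events can be minimized in polynomial time; a recent treatment is reference 3. The extremal question does not appear to have been raised there.

The closest results concern rectifier networks, which represent a Boolean matrix by the paths of a directed graph [6]. Lupanov [12] showed that $O(m^2/\log m)$ arcs suffice for an $m\times m$ matrix. Nechiporuk [15] obtained the asymptotic worst case $m^2/(2\log m)$, and Pippenger [16] extended it to rectangular matrices. Applied to a triangular precedence matrix, these results place the worst case for projects between $n^2/(8\log n)$ and $n^2/(4\log n)$, asymptotically. We obtain the following:

1. The smaller constant is correct. If only $nt$ events are allowed, where $t\to\infty$ and $t\le n/\log^2 n$, the worst case is asymptotic to $n^2/(8\log t)$ (Theorems 2 and 4).
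2. In the same range, almost all projects require $n^2/(8\log t+4\log\log t+O(1))$ dummies (Theorem 6).
3. When the fraction of comparable pairs is prescribed, the worst case is governed by the entropy of partial orders of that density (Theorem 7).
4. Unless P = NP, no polynomial algorithm comes within a factor $n^{1/2-\varepsilon}$ of the minimum for every project (Theorem 8).

The first result combines Nechiporuk's device of pairing equal rows with the removal of complete bipartite graphs, which Munro and Nicholson [14] used to store a partial order in $n^2/4+o(n^2)$ bits. The second needs a new construction, in which rows that are only nearly equal are paired. It also gives the second term of Nechiporuk's formula for almost all matrices. Estimates of this accuracy are known for other classes of circuits [11], but we know of none for rectifier networks.

## FORMULATION OF THE PROBLEM

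A *project* $P$ is a strict partial order $\prec$ on the activities $1,\dots,n$. A pair $u\prec v$ with no activity between is a *cover*.

A *diagram* of $P$ is a finite directed graph with no directed circuits, no parallel arcs, one source (origin), and one sink (terminus). Its nodes are *events*. Exactly $n$ arcs are labeled with the activities, and the others are *dummies*. Activity $u$ runs from event $u^-$ to event $u^+$. We require that $u\prec v$ if and only if there is a directed path, possibly empty, from $u^+$ to $v^-$.

Let $\delta(P,N)$ be the least number of dummies in a diagram of $P$ with at most $N$ events. We allow $N=\infty$ and write $\delta(P)=\delta(P,\infty)$. Throughout,

$$t=\min\,[\,N/n,\ n/\log^2 n\,],\qquad \ell=\log t .$$

We assume that $t$ exceeds a sufficiently large absolute constant, which forces $n$ to be large as well. Constants in $O(\cdot)$ are absolute unless otherwise stated. Note that

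$$nt\le n^2/\ell^2. \tag{1}$$

A statement holds for *almost all* projects if the proportion of partial orders on $\{1,\dots,n\}$ satisfying it tends to 1 as $n\to\infty$. Here $N$ may depend on $n$.

## RULES FOR DRAWING A DIAGRAM

Let $R$ be a set of ordered pairs of activities. A *wiring* of $R$ is an acyclic network of dummies on the nodes $u^+$, the nodes $v^-$, and some new events. No dummy enters a node $u^+$ or leaves a node $v^-$, and there is a path from $u^+$ to $v^-$ exactly when $(u,v)\in R$. New events lying on no such path are deleted.

*Rule 1: Assembly.* Give each activity two events of its own, and join them to origin and terminus. This takes $2n+2$ events and $2n$ dummies. Add wirings, with disjoint sets of new events, of relations that are contained in $\prec$ and together contain every cover. Delete duplicate arcs. By transitivity the result has the correct precedences. A circuit would contain an activity $u$ and imply $u\prec u$, so the result is a diagram.

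*Rule 2: Words.* A *word* is a set $W$ of activities. It is represented by a new event from which just the nodes $v^-$, $v\in W$, can be reached. This takes $|W|$ dummies, or only two if $W$ less one element is already represented. Activity $u$ *calls* $W$ by a dummy from $u^+$ to that event.

*Rule 3: Paired Calls* (Nechiporuk). Divide the activities into groups of at most $s$. For each two activities $u,w$ of a group, introduce an event entered by dummies from $u^+$ and $w^+$. This takes at most $ns/2$ events and $ns$ dummies. Two members of a group can then call the same word with a single dummy from their common event.

## AN EXAMPLE OF A PROJECT

Let $n=2m\ge6$, and take activities $a_1,\dots,a_m,b_1,\dots,b_m$ with $a_i\prec b_j$ whenever $i\ne j$. The mechanical conversion uses one dummy for each of the $n^2/4-n/2$ covers.

A footnote in reference 7 proposes to remove dummies by contracting them to points. None of these dummies can be contracted. Identifying $a_i^+$ with $b_j^-$ would place $a_h$ before $b_h$ for every $h\ne i,j$.

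Now represent the words $\{b_1,\dots,b_j\}$ and $\{b_j,\dots,b_m\}$ by Rule 2, with at most two dummies each. Every $a_i$ needs at most two calls, so Rule 1 gives a diagram with at most $5n$ dummies. Thus new events can remove nearly all the dummies when contraction removes none of those for the covers.

## A LOWER BOUND

THEOREM 1: *There is an absolute constant $K$ such that, for each integer $L$ with $n^2/\ell^2\le L\le n^2/(2\ell)$, the number of projects with $\delta(P,N)\le L$ is at most $2^{E}$, where*

$$E=L\,[\,2\ell+\log(n^2/L)+K\,].$$

*Proof.* For each such project choose, among its diagrams with at most $L$ dummies, one with the fewest events. Call their number $V$. Then $V\le N$. Since an arc enters every event but origin, also $V\le n+L+1\le n^2$.

This diagram has no nontrivial automorphism fixing the activities. For suppose one carries $x$ to $y\ne x$. Neither event is origin, terminus, or an end of an activity. No path joins them, since iterating the automorphism would give a circuit. They are preceded by the same activities and followed by the same activities. We could therefore identify them and delete duplicate dummies, contrary to the choice of $V$.

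The $V!$ numberings of the events thus give different numbered diagrams. Each is specified by the ends of the activities and the set of dummies, and each determines $P$. The number of projects with a given $V$ is therefore at most

$$\frac{V^{2n}}{V!}\binom{V^2+L}{L}\le \frac{n^{4n}}{V!}\,\bigl[e(1+V^2/L)\bigr]^L. \tag{2}$$

If $V\le nt$, this is at most $n^{4n}(2en^2t^2/L)^L$.

Suppose $V=\lambda nt$ with $\lambda>1$. Then $t=n/\log^2n$, so that $\ell\ge0.9\log n$. The bound on the last factor of (2) grows by at most $\lambda^{2L}$. However, since $\log\lambda\le0.6\lambda$,

$$\log V!\ge V\log n=\lambda n^2/\log n\ge (n^2/\ell)\log\lambda\ge 2L\log\lambda .$$

Hence the same bound holds for (2). Finally sum over $V$, observing that $(4n+2)\log n\le L$. This completes the proof.

THEOREM 2: *Almost all projects satisfy*

$$\delta(P,N)\ge \frac{n^2}{4(2\ell+\log\ell+K+5)} .$$

*Proof.* Let $L$ be the integer part of the right side. Then $n^2/L\le16\ell$, and by Theorem 1 at most $2^{n^2/4-L}$ projects have $\delta(P,N)\le L$. There are at least $2^{\lfloor n^2/4\rfloor}$ projects, because every relation from one half of the activities to the other is a partial order.

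## A DIAGRAMMING ALGORITHM

We first show that a suitable binary description of a relation can be converted into dummies, at about $2\ell$ bits to the dummy.

A *decoder* is a finite automaton that reads one bit at a time. At each transition it outputs a set, possibly empty, of at most $\ell$ activities. A *program* is a bit string read from a fixed initial state. Its *value* is the union of the outputs.

THEOREM 3: *Suppose that a decoder has at most $n\ell$ states, and that for each $u$ the set $\{v\mid (u,v)\in R\}$ is the value of a given program. Let these programs have total length $\Lambda$. Then $R$ has a wiring, constructible in polynomial time, with $O(nt/\ell)$ new events and at most*

$$\frac{\Lambda}{2\ell}\Bigl[1+O\Bigl(\frac{\log\ell}{\ell}\Bigr)\Bigr]+O\Bigl(\frac{n^2}{\ell^2}\Bigr)$$

*dummies. The same holds if the programs describe the sets $\{v\mid(v,u)\in R\}$.*

*Proof.* Put $r=\lfloor\ell-4\log\ell\rfloor$ and $s=\lfloor t/\ell\rfloor$. Cut each program into pieces of $r$ bits, the last possibly shorter. The output of a piece is a word of at most $r\ell$ activities, determined by the bits of the piece and the state in which it begins. The number of different words is thus at most

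$$M=n\ell\,2^{r+1}\le 2nt/\ell^3 .$$

Represent them by Rule 2, with at most $Mr\ell\le2nt/\ell$ dummies. Let each activity call the words of its program, once each. There are at most $\Lambda/r+n$ calls.

Apply Rule 3, pairing calls to the same word within each group. At most one call remains unpaired for each word and group. The total number of dummies is at most

$$\tfrac12(\Lambda/r+n)+(n/s+1)M+2nt/\ell+ns,$$

and there are at most $M+ns/2$ new events. The stated bounds follow from (1). For the last assertion reverse all arcs. This completes the proof.

Let $q=\lfloor\ell/(4\log\ell)\rfloor$. A *block* consists of two sets $A,B$ of $q$ activities each, its *halves*, such that every pair in $A\times B$ is a cover. Covers always refer to the original project. The algorithm has two parts.

*Part I.* While at least $n^2/\ell^2$ covers join the remaining activities, find a block among them and remove it. For an activity in a block, call the blocks removed before its own *earlier*. For an activity that is never removed, call all blocks earlier.

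*Part II.* Use one dummy for each cover inside a block, and one for each cover between unremoved activities.

For each activity $u$ write a *forward program* that runs through the halves of the earlier blocks in order. For each half it has one flag bit, stating whether the half contains an immediate successor of $u$. If so, the next $q$ bits specify these successors. Write a *backward program* for the immediate predecessors in the same way. Apply Theorem 3 to each set of programs, and assemble by Rule 1.

## PROPERTIES OF THE ALGORITHM

THEOREM 4: *For every project, the algorithm constructs in polynomial time a diagram with at most $N$ events and at most*

$$\frac{n^2}{8\ell}\Bigl[1+O\Bigl(\frac{\log\ell}{\ell}\Bigr)\Bigr]$$

*dummies. Consequently $\max_P\delta(P,N)\sim n^2/(8\log t)$ as $t\to\infty$, and*

$$\max_P\delta(P)=\frac{n^2}{8\log n-\Theta(\log\log n)} .$$

*Proof.* We first show that Part I can be carried out, by a standard count (compare reference 13). While it continues, at least $n/\ell$ activities remain. Let $Z$ consist of the $z=\lceil2q\ell^2\rceil$ of them having the most remaining immediate successors. For a remaining activity $v$, let $d_v$ be its number of immediate predecessors in $Z$. Then $\sum d_v\ge zn/\ell^2\ge2qn$, so

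$$\sum_v\binom{d_v}{q}\ge\sum_v(d_v-q+1)\ge n .$$

The number of $q$-element subsets of $Z$ is at most $(ez/q)^q\le\ell^{3q}\le n^{3/4}$. One of them therefore has at least $n^{1/4}\ge q$ common immediate successors among the remaining activities. This gives a block, and it can be found by trying all the subsets.

Next consider an activity $u$ and an earlier block $(A,B)$. The two programs of $u$ contain four flags for this block. We claim that at most one is set.

First, $u$ cannot be joined by covers to both $a\in A$ and $b\in B$. The three activities would form a chain in which all three pairs are covers, which is impossible. Second, each half is an antichain, because its members share an immediate successor or an immediate predecessor. So $u$ cannot have both a predecessor and a successor in one half. This proves the claim.

The two programs thus spend at most $q+4$ bits on the block. Each combination of an activity and an earlier block accounts for $2q$ unordered pairs of activities, and no pair is counted twice. The total length of all programs is at most

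$$\frac{q+4}{2q}\binom n2\le\frac{n^2}{4}\Bigl(1+\frac4q\Bigr).$$

The decoder needs one state for each flag, one for each activity in a block, and a final state, so Theorem 3 applies. The covers drawn directly number at most $nq+n^2/\ell^2$. Every other cover occurs in a program. This gives the bound on dummies. The events number $2n+2+O(nt/\ell)\le nt\le N$.

The remaining assertions follow from Theorem 2, since for $N=\infty$

$$2\ell+\log\ell=2\log n-3\log\log n+o(1). \tag{3}$$

This completes the proof.

## THE TYPICAL PROJECT

For almost all projects Theorem 2 is sharp, apart from the constant in its denominator. To prove this we pair activities whose sets of successors, within a strip of $p$ activities, may differ in one place. This makes a partner about $p$ times easier to find. Only one of the two partners needs a correction for that place, at a cost of about $\log p$ bits, and the corrections can be left to Theorem 3.

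THEOREM 5: *Let $X$ and $Y$ be disjoint sets of $a$ and $b$ activities, with $a,b\ge n/5$. Let $R$ be a uniformly random subset of $X\times Y$. With probability tending to 1 as $n\to\infty$, uniformly in $a$, $b$, and $t$, there is a wiring of $R$ with at most*

$$\frac{ab}{2\ell+\log\ell}+O\Bigl(\frac{n^2}{\ell^2}\Bigr)$$

*dummies and at most $at/4+bt/2+O(nt/\ell)$ new events.*

*Proof.* Let $p$ be the largest integer with $2^p/p\le t/2$, and put $s=\lfloor2^p/p\rfloor$. Then

$$p=\ell+\log\ell+O(1). \tag{4}$$

Divide $X$ into groups of $s$ and $Y$ into *strips* of $p$. Fewer than $s+p$ activities are left over, and the pairs of $R$ involving them are drawn directly. Represent every nonempty subset of every strip as a word, with at most two dummies each, and apply Rule 3 to the groups. So far we have used at most $bt/2+at/4$ new events, and $O(nt)=O(n^2/\ell^2)$ dummies.

*The pairing.* Fix a group and a strip. Each member of the group has a *pattern* in $\{0,1\}^p$ recording its successors in the strip. These patterns are independent and uniform.

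Draw an independent Poisson variable $\nu$ of mean $s$. If $\nu<s$, set aside the last $s-\nu$ members. If $\nu>s$, add $\nu-s$ fictitious members with fresh uniform patterns. Place each member in the *cell* indexed by its pattern. The numbers in the $2^p$ cells are now independent and identically distributed.

Pair off members within each cell, so that at most one remains there. Then apply steps of two kinds, each to a coordinate $i$ not used before.

1. *Compare $i$.* Whenever two occupied cells differ only in coordinate $i$, pair their occupants and remove them.
2. *Discard $i$.* Do the same, and then delete coordinate $i$ from the indices, merging the cells two by two.

There are stages $j=0,1,\dots,J$, where $J=\lceil2\log p\rceil$. Stage $j$ consists of one discard (omitted when $j=0$) followed by

$$m_j=\lceil p/(4(j+1)^2)\rceil$$

comparisons. The coordinates are taken in a fixed order. At most $(\pi^2/24)p+2J+1\le p$ of them are needed. The initial pairs are counted in stage 0.

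The procedure commutes with translations of the cube, so at any moment all cells have the same probability $\rho$ of being occupied. By induction, the occupancy of a cell depends only on the initial counts of those patterns that agree with its index in all unused coordinates. Two cells differing in an unused coordinate are therefore independent.

It follows that a comparison replaces $\rho$ by $\rho(1-\rho)$, which increases $1/\rho$ by at least 1. After stage $j$ we have $\rho\le1/m_j$, and the expected number of members still in the cells is at most

$$2^{p-j}/m_j\le 8(j+1)^2\,2^{-j}s. \tag{5}$$

Call a real member *single* if it was set aside, has a fictitious partner, or remains after stage $J$. Since the mean of $|\nu-s|$ is at most $\sqrt s$, the expected number of singles is at most

$$\sqrt s+8(J+1)^2s/p^2=O(s/p).$$

Each pair of real members makes one paired call, to the word consisting of their common successors in the strip. Over all groups and strips this takes at most $ab/(2p)$ dummies.

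*The corrections.* Two members paired in stage $j$ agree outside the $j$ discarded coordinates, except in at most one place. In that place only one of them has a successor. We describe the successors still missing for a member, strip by strip, as follows.

One bit tells whether the member is single. If so, its $p$ pattern bits follow. Otherwise we write $j$ in unary, then its bits in the $j$ discarded coordinates, then a flag telling whether one further successor is missing. If the flag is set, $\lceil\log p\rceil$ bits name that successor.

This code has a decoder with $O(J^2+p)=O(p)$ states per strip, hence $O(n)$ states in all. At most $s/2$ members of the group set the last flag. The members paired in stage $j\ge1$ are among those left after stage $j-1$. By (5), the expected length for one group and strip is at most

$$\frac s2\lceil\log p\rceil+O\Bigl(s+s\sum_{j\ge1}j^3\,2^{-j}\Bigr)+(p+1)\,O(s/p)=\frac s2\log p+O(s).$$

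Let $T$ be the number of combinations of a group and a strip. Their lengths are independent and lie between $0$ and $s(p+1)$. By Chebyshev's inequality, the total exceeds its mean by more than $sT$ with probability at most $(p+1)^2/T$. This tends to zero, since $T\ge\lfloor b/p\rfloor$ and $p=O(\log n)$. Thus, with probability tending to 1, the total length is

$$\Lambda\le\frac{ab}{p}\Bigl[\frac12\log p+O(1)\Bigr].$$

Wire the corrections by Theorem 3. By (4), the number of dummies in the whole wiring is, apart from $O(n^2/\ell^2)$, at most

$$\frac{ab}{2p}+\frac{ab\log p}{4p\ell}
=ab\Bigl[\frac1{2\ell}-\frac{\log\ell}{2\ell^2}+\frac{\log\ell}{4\ell^2}+O(\ell^{-2})\Bigr]
=\frac{ab}{2\ell+\log\ell}+O\Bigl(\frac{n^2}{\ell^2}\Bigr).$$

This completes the proof.

THEOREM 6: *Almost all projects satisfy*

$$\delta(P,N)=\frac{n^2}{8\log t+4\log\log t+O(1)} .$$

*In particular, almost all projects satisfy*

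$$\delta(P)=\frac{n^2}{8\log n-12\log\log n+O(1)} .$$

*Proof.* The lower bound is Theorem 2.

The *levels* of a partial order are obtained by repeatedly removing all minimal elements. Kleitman and Rothschild [8] proved that almost all partial orders on $n$ labeled elements have three levels $X_1,X_2,X_3$, of sizes asymptotic to $n/4$, $n/2$, $n/4$, with covers only between consecutive levels.

Fix a partition into three sets of size at least $n/5$. The projects having these levels, and covers only between consecutive levels, correspond to the pairs of relations $R_1\subseteq X_1\times X_2$, $R_2\subseteq X_2\times X_3$ that give every element of $X_2\cup X_3$ a predecessor. A random pair of relations has this property with probability tending to 1. Hence the conclusion of Theorem 5 holds for both relations in all but a vanishing fraction of these projects, uniformly in the partition.

Assemble the two wirings by Rule 1. There are at most $3nt/4+O(nt/\ell)+2n+2\le N$ events. The bound on dummies follows from $|X_2|(|X_1|+|X_3|)\le n^2/4$. The second formula follows from (3). This completes the proof.

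REMARK 1: A rectifier network for an $m\times m$ Boolean matrix is, up to $O(m)$ arcs, a wiring for a project with $n=2m$ in which the rows precede the columns as the matrix prescribes. Theorem 5 and the count in the proof of Theorem 2 therefore show that, for almost all such matrices, the least number of arcs is

$$m^2/(2\log m-3\log\log m+O(1)).$$

REMARK 2: The coefficient of $\log\log n$ has been determined for almost all projects only. For the worst project, Theorems 2 and 4 place it between 12 and a larger constant. We have not proved that it equals 12.

## AN EXTENSION TO PRESCRIBED ORDER STRENGTH

The *order strength* of a project is the fraction of its $\binom n2$ pairs of activities that are comparable. Let $\mathcal P(n,\omega,\varepsilon)$ be the set of projects whose order strength is within $\varepsilon$ of $\omega$. Put

$$c(\omega)=\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ n^{-2}\log|\mathcal P(n,\omega,\varepsilon)| .$$

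We write $H$ for entropy and $h$ for the binary entropy function. The sampling argument below is related to the use of entropy for graph limits in reference 5.

THEOREM 7: *Fix $0<\omega<1$ and $\eta>0$. For every sufficiently small fixed $\varepsilon>0$, and all sufficiently large $t$,*

$$[c(\omega)-\eta]\,\frac{n^2}{2\ell}\ \le\max_{P\in\mathcal P(n,\omega,\varepsilon)}\delta(P,N)\ \le\ [c(\omega)+\eta]\,\frac{n^2}{2\ell}.$$

*Proof.* Write $c=c(\omega)$. For the lower bound we may assume $\eta<c$. For large $n$ the class has at least $2^{(c-\eta/2)n^2}$ members. By Theorem 1, at most $2^{(c-\eta+o(1))n^2}$ projects have $\delta(P,N)\le(c-\eta)n^2/(2\ell)$.

For the upper bound put $\gamma=\eta/10$. Choose $\varepsilon$ so small that

$$\log|\mathcal P(k,\omega,3\varepsilon)|\le(c+\gamma)k^2$$

for infinitely many $k$. Fix such a $k$, large in terms of $\gamma$ and $\varepsilon$. Constants in this proof may depend on $k$.

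Given $P\in\mathcal P(n,\omega,\varepsilon)$, draw activities $v_1,\dots,v_k$ independently and uniformly. Let $\xi_{ij}$ indicate that $v_i\prec v_j$ or $v_j\prec v_i$. The array $\xi$ is the comparability graph of a partial order on $\{1,\dots,k\}$. Its order strength has mean within $\varepsilon+1/n$ of $\omega$, and variance at most $4/k$. So this order lies in $\mathcal P(k,\omega,3\varepsilon)$ with probability at least $1-\gamma$. Therefore

$$H(\xi)\le1+(c+2\gamma)k^2\le(2c+6\gamma)\binom k2 .$$

By the chain rule and symmetry, $H(\xi)$ is at least $\binom k2$ times the entropy of $\xi_{12}$ given all the other entries. Conditioning also on $v_3,\dots,v_k$ cannot increase this entropy. We may thus fix $v_3,\dots,v_k$ so that

$$H(\xi_{12}\mid \xi_{1j},\xi_{2j},\ 3\le j\le k)\le2c+6\gamma. \tag{6}$$

Cut a linear extension of $P$ into $k$ nearly equal intervals. Classify each activity by its interval and by which of $v_3,\dots,v_k$ are comparable with it. This gives at most $k2^k$ classes $C_\alpha$. Let $d_{\alpha\beta}$ be the fraction of pairs $(u,v)\in C_\alpha\times C_\beta$ with $u\prec v$.

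Between two different intervals all precedences run in one direction. At most $n\lceil n/k\rceil$ ordered pairs lie within intervals. Since conditioning on the finer classes cannot increase the left side of (6),

$$\sum_{\alpha,\beta}|C_\alpha||C_\beta|\,h(d_{\alpha\beta})\le(c+3\gamma)n^2+n\lceil n/k\rceil\le(c+4\gamma)n^2 .$$

Cut each class into strips of $k$ activities, the last possibly shorter. Describe the successors of $u$ in a strip of length $k'$ by their number $i$, followed by an index among the $\binom{k'}{i}$ possible sets. This takes at most $k'h(i/k')+\log(k+1)+2$ bits. By the concavity of $h$, the total length over all activities and strips is at most

$$(c+4\gamma)n^2+n^2[\log(k+1)+2]/k+O(n)\le(c+5\gamma)n^2 .$$

The decoder has $O(n)$ states and outputs at most $k$ activities at a time. For large $t$, Theorem 3 and Rule 1 give the result.

REMARK 3: The enumeration of partial orders by their number of comparable pairs was begun by Dhar [2] and completed by Prömel, Steger, and Taraz [17]. In the present notation $c(\omega)=h(2\omega)/4$ for $\omega\le1/4$, and $c(\omega)=1/4$ for $1/4\le\omega\le3/8$. Beyond $3/8$ there are infinitely many phase transitions. These values are not used in the proof above.

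## LIMITS OF APPROXIMATION

Theorem 4 is asymptotically best possible as a guarantee in terms of $n$. As the example showed, a particular project may need far fewer dummies. We now show that such savings cannot always be found efficiently.

A *rectangle* of a Boolean matrix is an all-one submatrix. We use two published results.

(a) For every $\varepsilon>0$, unless P = NP, no polynomial algorithm covers the ones of each $m\times m$ Boolean matrix by a number of rectangles within a factor $O(m^{1-\varepsilon})$ of the minimum [1].

(b) Let $d\ge2$, let $q$ be a prime power, and put $k=q^d$. Index a matrix $A$ by the field of $k$ elements, with $A_{ij}=1$ when $i+j$ has norm 1 over the field of $q$ elements. Then $A$ has at least $k^{2-1/d}$ ones and no $g\times g$ rectangle, where $g=d!+1$ [9].

The product construction and the charging argument below are adapted from Find et al. [4], who used them to separate classes of circuits.

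THEOREM 8: *Let $0<\varepsilon<1/2$. Unless P = NP, no polynomial algorithm draws, for every project $P$, a diagram with at most $n^{1/2-\varepsilon}\delta(P)$ dummies.*

*Proof.* Constants here may depend on $\varepsilon$. Let $B$ be a nonzero $m\times m$ Boolean matrix whose ones can be covered by $b$ rectangles and no fewer. Fix an integer $d\ge1/\varepsilon$, and take $A$ from (b) with $q$ a power of 2 and $m\le k\le2^dm$.

Form a project with *lower* activities $(x,i)$ and *upper* activities $(y,j)$, where $x,y$ index $B$ and $i,j$ index $A$. The only precedences are $(x,i)\prec(y,j)$ when $B_{xy}=A_{ij}=1$. Thus $n=2mk$.

For each rectangle $X\times Y$ of a least cover introduce events $f_i$ and $f'_j$. Join $(x,i)^+$ to $f_i$ for $x\in X$, join $f_i$ to $f'_j$ when $A_{ij}=1$, and join $f'_j$ to $(y,j)^-$ for $y\in Y$. By Rule 1,

$$\delta(P)\le2n+b(2mk+k^2)\le7bk^2. \tag{7}$$

Conversely, take any diagram with $L$ dummies. For an arc $e$, let $I(e)$ be the set of $i$ such that some lower activity $(x,i)$ equals or precedes $e$. Let $J(e)$ be the set of $j$ such that some upper activity $(y,j)$ equals or follows $e$.

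For each precedence $(x,i)\prec(y,j)$, choose a path whose first and last arcs are these activities. Its other arcs are dummies, because the project has no chain of three. Its first arc has $|I|=1$ and its last has $|J|=1$. Let $e$ be its first arc with $|J(e)|<g$, and say that $(i,j)$ *charges* $e$.

We claim that $|I(e)|<g$. This is clear if $e$ is the first arc. Otherwise the preceding arc $e'$ has $|J(e')|\ge g$. The paths through the event between $e'$ and $e$ show that $I(e)\times J(e')$ is a rectangle of $A$, and the claim follows from (b).

A pair charging $e$ lies in $I(e)\times J(e)$, so each arc is charged by fewer than $g^2$ pairs. Hence some pair $(i,j)$ with $A_{ij}=1$ charges at most

$$g^2(L+n)/k^{2-1/d} \tag{8}$$

arcs. For each of these arcs $e$, take the rows $x$ such that $(x,i)$ equals or precedes $e$, and the columns $y$ such that $(y,j)$ equals or follows $e$. They form a rectangle of $B$. These rectangles cover all the ones of $B$, and they can be found in polynomial time.

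If $L\le n^{1/2-\varepsilon}\delta(P)$, then by (7) the quantity (8) is $O(m^{1-2\varepsilon+1/d})\,b=O(m^{1-\varepsilon})\,b$. By (a), a polynomial algorithm producing such diagrams would imply P = NP. This completes the proof.
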